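# Envy-free Policy Teaching: A Discount Threshold and Sharp Prices of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher modifies the rewards of $n$ agents in a Markov decision process so that all of them adopt a target policy and none prefers another's modification. Gan, Majumdar, Radanovic and Singla (NeurIPS 2022) proved that the price of this envy-freeness requirement is $\Theta(n\lambda\sqrt m)$, where $m=|S||A|$ counts the state-action pairs and $\lambda$ bounds the effective horizon. We determine the price as a function of $n$, $|S|$, $|A|$ and the range of discount factors, for every $\ell_p$ cost. It has a sharp threshold. For the Euclidean cost and a fixed range of discount factors, it grows as $n\sqrt{|S|}$ below the threshold, as $n(\sqrt{|S|}+\sqrt{|A|})$ at the threshold, and as $n\sqrt{|S||A|}$ only above it. We also show that 1) in the original parameters the price is $(1+o(1))\,n\lambda\sqrt{m/2}$; 2) the same threshold decides whether bonuses alone always suffice, and the price with bonuses alone can be determined without assuming equal discount factors; and 3) for bonuses and a common discount factor, the price measured by the teacher's cumulative payment has an exact formula. The analysis of this last cost measure was left open by Gan et al.

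## 1 Introduction

Rewards are a natural instrument for steering an agent who plans over time. A teacher who wants a particular policy can add bonuses to the actions it prescribes, or penalize the other actions, until that policy is optimal. With several agents, the cheapest modifications usually differ, and one agent may prefer what another was offered. Gan et al. [1] introduced *envy-free policy teaching* to rule this out. Their main theorem bounds the *price of fairness* (PoF), the worst-case factor by which fairness raises the teacher's cost.

Consider a training program in which each learner chooses among many exercises at each skill level. The fair scheme behind the main theorem of [1] penalizes every wrong exercise, so its cost grows with the number of exercises. A bonus for the right exercise would use only one entry per level. However, a patient learner may then delay finishing in order to collect more bonuses. A completion prize large enough to prevent this may lead an impatient learner to take a shortcut. We ask when these two effects can be balanced, and what fairness costs in each case.

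### 1.1 Approach and Results

We use the three notions of [1]: weak envy-freeness (WEF), envy-freeness (EF) and strong envy-freeness (SEF). For the Euclidean cost, [1, Theorem 6.1] gives the price $\Theta(\lambda\sqrt m)$ for WEF and $\Theta(n\lambda\sqrt m)$ for EF and SEF. For non-negative modifications and a common discount factor, [1, Theorem 6.2] gives $\Theta(n\lambda\sqrt m)$ and $\Theta(n\lambda^2\sqrt m)$, respectively. These orders are tight in $m$, and are attained with a constant number of actions. We strengthen the results as follows.

- *Price of Fairness.* Our main result, Theorem 5.1, determines the prices of EF and SEF up to absolute constants, jointly in $n$, $|S|$, $|A|$, the interval of discount factors and the norm. For a common discount factor and the Euclidean cost, they are $\Theta(n\lambda\sqrt{|S|}\min\{\sqrt{|A|},\lambda\})$. In the class studied in [1], they are bounded independently of $|A|$ if and only if $\lambda<5$. We also determine the price of WEF for a common discount factor (Theorem 5.2) and the leading constant for EF and SEF in [1, Theorem 6.1] (Theorem 5.3).
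- *Non-negative Adjustments.* We characterize the profiles of discount factors for which a fair non-negative solution always exists (Theorem 4.2). We then remove the assumption of equal discount factors from [1, Theorem 6.2], with tight bounds for all three notions (Theorem 5.4).
- *Cumulative Payments.* For bonuses and a common discount factor, we compute all three prices exactly when the cost is the expected discounted payment (Theorem 5.5).

The main new construction combines bonuses at all states with penalties concentrated where the cheapest unfair solution spends its budget. We match it with an instance in which envy-freeness forces each agent's adjustment to meet the incentive constraints of an agent with a different discount factor.

### 1.2 Related Work

The closest work is [1], and we know of no later improvement of its bounds. Besides its model, we use four of its ideas: uniform penalties, bonuses with a correction for termination, lower bounds from many copies of a state attached to one absorbing state, and the two-state example of its Theorem 4.2 with the accompanying monotonicity argument.

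**Policy Teaching** Teaching one agent through rewards was studied by Zhang and Parkes [2], and bounds on its cost appear in work on reward poisoning [3, 4]. Ben-Porat et al. [5] consider non-negative bonuses under a budget, and Savas et al. [6] consider an agent of unknown type. Sowerby et al. [7] design rewards that induce one policy over an interval of discount factors, in order to speed up learning. Specifying rewards through a potential on states, as we do twice, goes back to Ng et al. [8].

**Fair Division and Contracts** Halpern and Shah [9] study the subsidies needed to remove envy from an allocation. Recent work bounds the price of fairness for envy-free contracts with subsidies [10] and for equal-pay contracts [11, 12]. These models concern task allocation or team production, and do not involve discounting.

## 2 Preliminaries

The agents $i\in[n]$ act in separate copies of an environment with finite state set $S$, finite action set $A$ and initial distribution $\mathbf z$ on $S$. As in Theorems 4.2, 4.3 and 6.2 of [1], the process may terminate, after which nothing is paid. We let $S$ consist of the non-terminal states, so each transition vector $P(s,a)$ is a non-negative row vector with sum at most one. An action *stops* if this vector is zero.

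Agent $i$ has rewards $R_i\in\mathbb R^{S\times A}$, discount factor $\gamma_i\in[0,1)$ and *horizon* $\lambda_i=1/(1-\gamma_i)$. We often use the identity $\gamma_i\lambda_i=\lambda_i-1$. The teacher has a deterministic target policy $\pi^\star$ and adds an *adjustment* $\delta_i\in\mathbb R^{S\times A}$ to $R_i$.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and set $c/0=\infty$ for $c>0$. Vector inequalities are entrywise. All implied constants are absolute.

**Incentive Constraints** Let $P_\star$ be the transition matrix of $\pi^\star$, and let $\delta^\star(s)=\delta(s,\pi^\star(s))$. For a discount factor $\alpha$ with horizon $h=1/(1-\alpha)$, define the *value* and the *gap* of an adjustment $\delta$ by

$$
W_\alpha(\delta)=(I-\alpha P_\star)^{-1}\delta^\star,\qquad
G_\alpha(\delta)(s,a)=W_\alpha(\delta)(s)-\delta(s,a)-\alpha P(s,a)W_\alpha(\delta).
$$

The gap is defined only for non-target actions $a\ne\pi^\star(s)$. Both maps are linear, and

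$$
\|W_\alpha(\delta)\|_\infty\le h\|\delta\|_\infty,\qquad \|G_\alpha(\delta)\|_\infty\le 2h\|\delta\|_\infty. \tag{1}
$$

The matrix $T_\alpha=P_\star(I-\alpha P_\star)^{-1}$ is non-negative and has row sums at most $h$.

Fix $\epsilon>0$. An adjustment $\delta$ is *feasible* for agent $i$ if, under $R_i+\delta$, the Q-value of the target action exceeds that of every other action by at least $\epsilon$ at every state. Equivalently,

$$
G_{\gamma_i}(\delta)\ge b_i,\qquad\text{where } b_i=\epsilon-G_{\gamma_i}(R_i).
$$

We call $b_i$ the agent's *deficit*. Every vector can be a deficit: take $R_i=0$ on target actions and $R_i=b_i-\epsilon$ elsewhere.

**Cost Measures** A *scheme* $(\delta_i)_{i\in[n]}$ is feasible if each $\delta_i$ is feasible for agent $i$. Except in Section 5.2, its cost is $\sum_i\|\delta_i\|_p$ for some $p\in[1,\infty]$. The cost in [1] is the case $p=2$. We abbreviate

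$$N_S=|S|^{1/p},\qquad N_A=|A|^{1/p}.$$

## 3 Fairness among Multiple Agents

Let $\rho_i^\pi(\delta)$ be the expected discounted reward of agent $i$ under policy $\pi$ and rewards $R_i+\delta$, starting from $\mathbf z$.

**Definition 3.1 ([1]).** A scheme is

- *WEF* if $\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^{\pi^\star}(\delta_k)$ for all $i,k$, that is, $\mathbf z\cdot W_{\gamma_i}(\delta_i)\ge\mathbf z\cdot W_{\gamma_i}(\delta_k)$;
- *EF* if $\rho_i^{\pi^\star}(\delta_i)\ge\max_\pi\rho_i^{\pi}(\delta_k)$ for all $i,k$;
- *SEF* if $\delta_1=\dots=\delta_n$.

For feasible schemes, SEF implies EF, which implies WEF. Given a class of instances, PoEF is the supremum of the ratio between the least cost of a feasible EF scheme and the least cost of a feasible scheme. We omit instances with denominator zero, and the ratio is $\infty$ if there is no feasible EF scheme. PoWEF and PoSEF are defined likewise. Rewards, adjustments and $\epsilon$ can be scaled together, so the prices do not depend on $\epsilon$.

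The following lemma transfers one agent's incentive constraints to another agent's adjustment.

**Lemma 3.2.** *Suppose that $\gamma_i=\gamma_k$, or that the target action stops at every state in the support of $\mathbf z$. Then every WEF scheme has $\mathbf z\cdot W_{\gamma_i}(\delta_k)=\mathbf z\cdot W_{\gamma_i}(\delta_i)$. Every EF scheme also has $G_{\gamma_i}(\delta_k)(s,a)\ge b_i(s,a)-\epsilon$ whenever $z_s>0$.*

*Proof.* Under either hypothesis, the functionals $\mathbf z\cdot W_{\gamma_i}$ and $\mathbf z\cdot W_{\gamma_k}$ coincide. The two WEF inequalities between $i$ and $k$ therefore give equality. Under EF, it follows that $\pi^\star$ maximizes $\rho_i^\pi(\delta_k)$.

Suppose that $G_{\gamma_i}(R_i+\delta_k)(s,a)<0$. By policy improvement, switching to $a$ at $s$ raises the value at $s$ and lowers it nowhere. This is impossible if $z_s>0$. ∎

## 4 Existence of Fair Solutions

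Let $\tau=\mathbf 1-P_\star\mathbf 1$ be the vector of termination probabilities under $\pi^\star$. For $x,y\ge0$, the *two-rate bonus* $u_{x,y}$ is zero on non-target actions and has

$$u_{x,y}^\star=x(\mathbf 1-\tau)+y\tau .$$

It pays $x$ for continuing and $y$ for finishing. The bonus in [1, Theorem 4.3] is the case where $y/x$ equals the common horizon.

**Lemma 4.1.** *For a discount factor $\alpha$ with horizon $h$, every entry of $W_\alpha(u_{x,y})$ lies between $y$ and $hx$, and*

$$G_\alpha(u_{x,y})\ge\min\{y-\alpha hx,\ hx-\alpha y\}.$$

*Proof.* We have $u_{x,y}^\star=(I-\alpha P_\star)y\mathbf 1+(x-y/h)P_\star\mathbf 1$. Hence $W_\alpha(u_{x,y})=y\mathbf 1+(hx-y)T_\alpha\mathbf 1/h$, which proves the first claim. Each gap is then at least $\min\{y,hx\}-\alpha\max\{y,hx\}$. ∎

When a profile of discount factors is given, we order it so that $\gamma:=\gamma_1\ge\dots\ge\gamma_n$, write $\lambda=\lambda_1$, and set

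$$r_j=\gamma_j(1-\gamma_j)(\lambda-1)=\gamma_j\gamma\lambda/\lambda_j .$$

Note that $r_j\ge\gamma_j^2$, with equality if $\gamma_j=\gamma$.

**Theorem 4.2.** *If $\max_jr_j<1$, every instance with these discount factors has a feasible, non-negative SEF scheme. Otherwise, some instance with two states and two actions has no feasible, non-negative WEF scheme.*

*Proof.* If $\max_j r_j<1$, any $y$ slightly above $\lambda-1$ satisfies $y-\gamma_j\lambda_j>0$ and $\lambda_j-\gamma_jy>0$ for all $j$. By Lemma 4.1, a large multiple of $u_{1,y}$ is feasible for every agent. If $r_j\ge1$, then $\gamma_j<\gamma$ and $\lambda\ge5$, and the proof of Lemma B.1 supplies the instance. ∎

For example, existence is guaranteed whenever all discount factors are below $0.8$. The counterexample in [1] has discount factors $0.9$ and $0.5$, for which $r_2=9/4$.

## 5 Price of Fairness

We first allow both bonuses and penalties. Let $\Gamma=[\beta_0,\gamma]\subset[0,1)$ be an interval of discount factors with $\gamma\ge1/2$, and let $\lambda=1/(1-\gamma)$. Define its *margin* as

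$$
\sigma=\min_{\alpha\in\Gamma}\frac1{\alpha(1-\alpha)}-(\lambda-1).
$$

The minimum is attained at $\beta=\max\{\beta_0,1/2\}$. With $\nu=1/(1-\beta)$,

$$
\sigma=\frac\nu\beta-\gamma\lambda=1+\frac1\beta-(\lambda-\nu)\le3. \tag{2}
$$

The margin is positive exactly when every profile in $\Gamma$ satisfies the condition of Theorem 4.2. For patient agents, this means that the horizons differ by less than about two steps.

**Theorem 5.1.** *Let $n\ge3$, $|S|,|A|\ge4$ and $p\in[1,\infty]$. Over the instances of these sizes with discount factors in $\Gamma$, both PoEF and PoSEF are $\Theta(n\lambda\Psi)$, where*

$$
\Psi=\min\Big\{N_SN_A,\ \ \frac{\lambda N_S}{\sigma^+},\ \ \lambda(N_S+N_A)+\sigma^-N_SN_A\Big\}.
$$

For $p=2$, the first term alone gives the upper bound of [1]. Table 1 lists three special cases. The class in [1, Theorem 6.1] has $\Gamma=[0,\gamma]$ and $\sigma=5-\lambda$. A common discount factor has $2<\sigma\le3$.

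| Margin | Order of PoEF and PoSEF for $p=2$ |
|---|---|
| $\sigma\ge1$ | $n\lambda\sqrt{\lvert S\rvert}\,\min\{\sqrt{\lvert A\rvert},\lambda\}$ |
| $\sigma=0$ | $n\lambda\min\{\sqrt{\lvert S\rvert\lvert A\rvert},\ \lambda(\sqrt{\lvert S\rvert}+\sqrt{\lvert A\rvert})\}$ |
| $\sigma\le-1$ | $n\lambda\sqrt{\lvert S\rvert\lvert A\rvert}$ |

Table 1: Three regimes of Theorem 5.1.

Each term of $\Psi$ comes from one scheme. The first uses uniform penalties. The second uses a two-rate bonus, whose cost diverges as $\sigma\downarrow0$. The third keeps the bonus bounded and lowers the value of each state in proportion to what the unfair optimum spends there. The resulting incentive violations can be repaired by penalties proportional to the same spending, so their norm has no factor $N_S$. A further uniform penalty is needed only when $\sigma<0$. The proofs of this theorem and the next two are in Appendix A.

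For WEF, the number of agents limits the dependence on $|A|$.

**Theorem 5.2.** *Let $n\ge2$, $|S|\ge3$ and $|A|\ge2$. For a common discount factor $\gamma\ge1/2$,*

$$\mathrm{PoWEF}=\Theta(\lambda N_S\min\{N_A,n\}).$$

*For discount factors in $\Gamma$, $\mathrm{PoWEF}=O(\lambda\min\{N_SN_A,n\Psi\})$.*

In the parameters of [1], we obtain the leading constant for EF and SEF. The upper bound proved there is $3n\lambda\sqrt m$.

**Theorem 5.3.** *Let $p=2$. Over the instances with $n\ge2$ agents, $|S||A|\le m$ and horizons at most $\lambda$,*

$$(1-o(1))\,n\lambda\sqrt{m/2}\ \le\ \mathrm{PoEF}\ \le\ \mathrm{PoSEF}\ \le\ n\big(1+\lambda\sqrt{m/2}\big),$$

*where $o(1)\to0$ as $\min\{\lambda,m\}\to\infty$, uniformly in $n$.*

### 5.1 PoF with Non-negative Adjustments

Now require non-negativity both with and without fairness. Fix a profile $\gamma=\gamma_1\ge\dots\ge\gamma_n$. For $J\subseteq[n]$, let

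$$\kappa(J)=\max_{j\in J}\frac1{(1-r_j)^+},\qquad\kappa(\emptyset)=1.$$

Let $J_{\rm W}=\{j:\gamma_j<\gamma\}$ and $J_{\rm E}=\{2,\dots,n\}$.

**Theorem 5.4.** *For every profile with $\gamma\ge1/2$, all $n,|S|,|A|\ge2$ and all $p\in[1,\infty]$, the prices with non-negative adjustments are*

$$\mathrm{PoWEF}=\Theta\big(n\lambda N_S\,\kappa(J_{\rm W})\big),\qquad \mathrm{PoEF},\ \mathrm{PoSEF}=\Theta\big(n\lambda N_S\,\kappa(J_{\rm E})\big).$$

*A price is infinite exactly when the corresponding $\kappa$ is infinite.*

For equal discount factors, $\kappa(J_{\rm W})=1$ and $\kappa(J_{\rm E})=\lambda/(1+\gamma)$, which recovers [1, Theorem 6.2]. If one discount factor is lowered by an arbitrarily small amount, $\kappa(J_{\rm W})$ jumps to about $\lambda/(1+\gamma)$. Thus the advantage of WEF over EF in that theorem disappears under the slightest disagreement about discounting. The proof is in Appendix B.

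### 5.2 PoF with Cumulative Payments

Finally, let all agents have discount factor $\gamma$, require non-negative adjustments, and let the cost be the cumulative payment $\sum_i\mathbf z\cdot W_\gamma(\delta_i)$. The conclusion of [1] asks for the PoF under cumulative payments and observes that it may depend on $\mathbf z$.

**Theorem 5.5.** *Let $n\ge2$ and $0<\zeta\le1/2$. Over the instances with $z_s\ge\zeta$ for all $s\in S$,*

$$\mathrm{PoWEF}=n,\qquad\mathrm{PoEF}=\mathrm{PoSEF}=n\cdot\frac{1-\gamma+\gamma/\zeta}{1-\gamma^2}.$$

The lower bounds use only two states and two actions (Appendix C). Hence, for $\gamma>0$, no function of $n$, $m$ and $\lambda$ alone bounds PoEF under this cost.

## 6 Conclusion

The margin $\sigma$ determines both whether bonuses suffice for fair teaching and how the price of EF depends on the number of actions. Two questions remain. When penalties are allowed and discount factors differ, we have not determined PoWEF in general. For cumulative payments, we have treated only bonuses with a common discount factor.

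**Limitations** The bounds are worst-case and assume that the teacher knows the agents. The threshold arises from the tension between continuing and finishing, so it relies on termination being possible. If the process never terminates, a large constant bonus on target actions works for all discount factors.

## A PoF Bounds

The following conventions apply in all appendices.

*Lower bounds.* Let $e_s$ be the unit bonus on the target action at $s$. We say that *agent $j$ needs $e$* if $b_j=G_{\gamma_j}(e)$ and all other agents have deficit zero. Giving $e$ to $j$ and nothing to the others is then feasible. In each use, $b_j$ has a positive entry, so the optimum is positive. We may take $\epsilon$ as small as we like, and always take $\epsilon\le1/4$. Any unused states have initial probability zero and only stopping actions. We repeatedly use that an average of $k$ distinct entries of $\delta$ has absolute value at most $\|\delta\|_p/k^{1/p}$.

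*Upper bounds.* Let $(\hat\delta_i)_i$ be a cheapest feasible scheme without fairness, and let $C$ be its cost. An adjustment $\delta$ is feasible for agent $i$ if $G_{\gamma_i}(\delta-\hat\delta_i)\ge0$. By (1), it suffices that $G_{\gamma_i}(\delta)\ge2\lambda\|\hat\delta_i\|_p$.

### A.1 PoEF and PoSEF

**Lemma A.1.** *In the setting of Theorem 5.1, $\mathrm{PoEF}=\Omega(n\lambda\Psi)$.*

*Proof.* Let $L=\lfloor(|S|-1)/3\rfloor\ge|S|/6$. There is a hub $o$, and there are states $s_\ell,c_\ell,t_\ell$ for $\ell\in[L]$, with the following transitions.

| State | Target action | Non-target actions |
|---|---|---|
| $o$ | to $o$ | to a uniformly random $t_\ell$ |
| $s_\ell$ | to $o$ | to $t_\ell$ |
| $c_\ell$ | to $c_\ell$ | to $t_\ell$ |
| $t_\ell$ | stops | three groups: to $s_\ell$, to $c_\ell$, and stopping |

Each group has $\lfloor(|A|-1)/3\rfloor\ge|A|/6$ or more actions, and the grouping is the same for all $\ell$. The initial distribution is uniform on the states $t_\ell$.

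Agent 1 has discount factor $\gamma$ and needs $-e_o$, so the optimum without fairness is at most 1. Its deficit is $\gamma^2\lambda$ on the actions from $t_\ell$ to $s_\ell$, and zero on those from $t_\ell$ to $c_\ell$. We choose the other discount factors below.

Take a feasible EF scheme and an agent $k\ne1$ with discount factor $\alpha$ and horizon $h$. Define the following quantities from $\delta_k$.

- Let $x=\delta_k^\star(o)$, and let $w,v,y$ be the averages of $\delta_k^\star$ over the states $s_\ell$, $c_\ell$, $t_\ell$, respectively.
- Average $\delta_k$ over each of five sets of non-target pairs: those at the states $s_\ell$, those at the states $c_\ell$, and the three groups at the states $t_\ell$. Let $q$ be the largest absolute value of these averages.
- Let $q_o$ be the absolute value of the average of $\delta_k$ over the non-target actions at $o$.

By Lemma 3.2, $y$ is the same for all agents. Moreover,

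$$\|\delta_k\|_p\ge\tfrac1{36}\max\{N_S|y|,\ N_SN_Aq,\ N_Aq_o\}. \tag{3}$$

Lemma 3.2 also imposes the constraints of agent 1 on $\delta_k$ at every $t_\ell$. Averaging them gives

$$y-\gamma(w+\gamma\lambda x)+q\ge\gamma^2\lambda-\epsilon\ge\lambda/8, \tag{4}$$

$$y-\gamma\lambda v+q\ge-\epsilon. \tag{5}$$

Averaging agent $k$'s own constraints at $s_\ell$, at $o$, at $c_\ell$, and on the stopping group gives

$$w+\alpha hx-\alpha y+q\ge0,\qquad hx-\alpha y+q_o\ge0, \tag{6}$$

$$hv-\alpha y+q\ge0,\qquad y+q\ge0. \tag{7}$$

Add to (4) the two inequalities in (6), with weights $\gamma$ and $\gamma(\lambda/h-1)\ge0$. The terms in $w$ cancel. So do those in $x$, because $\gamma\lambda-\alpha h=\lambda-h$. We obtain

$$\Big(1-\frac{\alpha\gamma\lambda}h\Big)y+2q+\Big(\frac\lambda h-1\Big)q_o\ge\frac\lambda8. \tag{8}$$

We now make three choices of discount factors.

**Choice 1: all agents use $\gamma$.** For $\alpha=\gamma$, the coefficient of $y$ in (8) is $1-\gamma^2\in(0,2/\lambda]$, and that of $q_o$ is zero. Hence

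$$y\ge\lambda^2/32\quad\text{or}\quad q\ge\lambda/32. \tag{9}$$

Summing (3) over $k\ne1$ shows that the cost is $\Omega(n\lambda B_1)$, where $B_1=\min\{N_SN_A,\lambda N_S\}$.

**Choice 2, when $|\sigma|\le1$: agents $2,\dots,n$ use $\beta$.** By (2), $\lambda-\nu\le4$. Since $\nu\ge2$, this gives $\nu\ge\lambda/3$ and $\lambda/\nu-1\le12/\lambda$.

The coefficient of $y$ in (8) is $\beta\sigma/\nu$. If $\sigma<0$, then $y\ge-q$ gives $(\beta\sigma/\nu)y\le q$. For either sign of $\sigma$, therefore,

$$\frac{3\sigma^+}\lambda|y|+3q+\frac{12}\lambda q_o\ge\frac\lambda8 .$$

One of the three terms is at least $\lambda/24$. By (3), the cost is $\Omega(n\lambda B_2)$, where $B_2=\min\{N_SN_A,\lambda N_S/\sigma^+,\lambda N_A\}$.

**Choice 3, when $\sigma<0$: agents $2,\dots,n$ are split evenly between $\gamma$ and $\beta$.** Each part has at least $\lfloor(n-1)/2\rfloor\ge n/4$ agents. If the common value $y$ is below $\lambda^2/32$, then (9) gives $q\ge\lambda/32$ for every agent in the first part.

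Otherwise, consider an agent in the second part. Add $\gamma\lambda/\nu$ times the first inequality of (7) to (5). This gives

$$\frac{2\lambda}\nu q\ge\frac{\beta\sigma^-}\nu y-\epsilon,$$

so $q\ge\sigma^-\lambda/128-\epsilon$. Take $\epsilon\le\sigma^-\lambda/256$. In both cases the cost is $\Omega(n\lambda B_3)$, where $B_3=\min\{1,\sigma^-\}N_SN_A$.

Finally, $\Psi\le B_1$ if $\sigma>1$, and $\Psi\le B_3$ if $\sigma<-1$. If $|\sigma|\le1$, then $\Psi\le B_1+B_2+B_3$, with $B_3=0$ for $\sigma\ge0$. The best available choice proves the lemma. ∎

**Lemma A.2.** *For all $n$, $|S|$ and $|A|$, and discount factors in $\Gamma$, $\mathrm{PoSEF}=O(n\lambda\Psi)$.*

*Proof.* We first show that every $\alpha\in\Gamma$, with horizon $h$, satisfies

$$h-\alpha\gamma\lambda\ge-\sigma^-,\qquad\text{and}\qquad h-\alpha\gamma\lambda\ge\sigma/4\ \text{ if }\sigma>0. \tag{10}$$

The definition of $\sigma$ gives $h\ge\alpha(\sigma+\gamma\lambda)$. This proves the first claim, and the second for $\alpha\ge1/2$. If $\alpha<1/2$, then $1/2\in\Gamma$ and $\sigma=4-\gamma\lambda$. For $\sigma>0$ we then have $h-\alpha\gamma\lambda\ge h(1-\gamma\lambda/4)\ge\sigma/4$.

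For each finite term of $\Psi$, we construct an adjustment $\delta$ that is feasible for all agents and has norm $O(\lambda C)$ times that term.

**Uniform penalties.** As in [1], put $-2\lambda C$ on non-target actions and zero on target actions. Every gap equals $2\lambda C$, and $\|\delta\|_p\le2\lambda CN_SN_A$.

**A two-rate bonus.** Suppose that $\sigma>0$. Let $\delta=u_{x,y}$ with $x=16\lambda C/\sigma$ and $y=\gamma\lambda x+2\lambda C$. Then $y-\alpha hx\ge2\lambda C$, and (10) gives $hx-\alpha y\ge x\sigma/4-2\lambda C=2\lambda C$. Feasibility follows from Lemma 4.1. Since $\sigma\le3$, we have $\|\delta\|_p\le19\lambda^2CN_S/\sigma$.

**Bonuses with localized penalties.** Set

$$
h_0=\lambda-1,\quad \alpha_0=1-\frac1{h_0},\quad M=3\lambda^2,\quad y=2MC,\quad D(s)=\sum_j|\hat\delta_j^\star(s)|.
$$

Then $\alpha_0\in[0,1)$ and $\|D\|_\infty\le\|D\|_p\le C$. Let $\phi=y\mathbf 1-MD$, and define

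$$
\delta^\star=(I-\alpha_0P_\star)\phi,\qquad
\delta(s,a)=-2MD(s)-\sum_j|\hat\delta_j(s,a)|-\frac{y\sigma^-}{h_0}\quad\text{for }a\ne\pi^\star(s).
$$

The entries of $\phi$ lie in $[0,y]$, so $\|\delta^\star\|_\infty\le y$. Using $h_0\ge\lambda/2$, we get the required bound

$$\|\delta\|_p\le6\lambda^2C(N_S+N_A)+C+12\lambda C\sigma^-N_SN_A .$$

To prove feasibility, fix an agent $i$ and write $\alpha=\gamma_i$ and $h=\lambda_i$. We have the identities

$$(I-\alpha P_\star)^{-1}(I-\alpha_0P_\star)=I+(\alpha-\alpha_0)T_\alpha,\qquad(I-\alpha P_\star)^{-1}=I+\alpha T_\alpha .$$

They give

$$U:=W_\alpha(\delta-\hat\delta_i)=\phi-\hat\delta_i^\star+T_\alpha\xi,\qquad\text{where }\xi=(\alpha-\alpha_0)\phi-\alpha\hat\delta_i^\star.$$

Let $Z=y\mathbf 1+T_\alpha\xi$. Since $|\hat\delta_i^\star|\le D\le MD$,

$$Z-2MD\le U\le Z. \tag{11}$$

We claim that the entries of $Z$ lie in an interval $[\underline Z,\overline Z]$ that contains $y$ and satisfies

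$$\underline Z-\alpha\overline Z\ge-y\sigma^-/h_0. \tag{12}$$

*Case 1: $|\alpha-\alpha_0|<1/M$.* Here $\|\xi\|_\infty\le y/M+C=3C$, so we may take the endpoints $y\pm3\lambda C$. Then $\underline Z-\alpha\overline Z\ge y/\lambda-6\lambda C=0$.

*Case 2: $|\alpha-\alpha_0|\ge1/M$.* The vector $\xi/(\alpha-\alpha_0)$ differs from $\phi$ by at most $MD$ entrywise. It therefore lies between $y\mathbf 1-2MD\ge0$ and $y\mathbf 1$. Hence each entry of $Z$ lies between

$$y\qquad\text{and}\qquad y+(\alpha-\alpha_0)hy=yh/h_0.$$

Take these as the endpoints. If $h\ge h_0$, the left side of (12) is $(y/h_0)(h_0-\alpha h)=(y/h_0)(\lambda-h)\ge0$. Otherwise it is $(y/h_0)(h-\alpha\gamma\lambda)$, and (10) applies. This proves the claim.

Since $\overline Z\ge0$, (11) gives $P(s,a)U\le\overline Z$. For every non-target pair, (11) and (12) now yield

$$
\begin{aligned}
G_\alpha(\delta-\hat\delta_i)(s,a)&=U(s)+\big(\hat\delta_i(s,a)-\delta(s,a)\big)-\alpha P(s,a)U\\
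&\ge\big(\underline Z-2MD(s)\big)+\Big(2MD(s)+\frac{y\sigma^-}{h_0}\Big)-\alpha\overline Z\ \ge\ 0.
\end{aligned}
$$

Thus $\delta$ is feasible for agent $i$. Giving the cheapest of the three adjustments to all agents proves the lemma. ∎

*Proof of Theorem 5.1.* Combine Lemmas A.1 and A.2 with $\mathrm{PoEF}\le\mathrm{PoSEF}$. ∎

### A.2 PoWEF

*Proof of Theorem 5.2.* **Lower bound.** Use states $o$ and $s_\ell,t_\ell$ for $\ell\in[L]$, where $L=\lfloor(|S|-1)/2\rfloor\ge|S|/4$. At $o$ and $s_\ell$, the target action leads to $o$ and the other actions stop. At $t_\ell$, the target action stops and the other actions lead to $s_\ell$. Let $\mathbf z$ be uniform on the states $s_\ell$. Agent 1 needs $e_o$, so its deficit at $s_\ell$ is $\gamma\lambda\ge\lambda/2$.

In a feasible WEF scheme, $V=\mathbf z\cdot W_\gamma(\delta_k)$ is independent of $k$ by Lemma 3.2. If $V\le\lambda/4$, the non-target entries of $\delta_1$ at the states $s_\ell$ average at most $V-\gamma\lambda\le-\lambda/4$. The cost is then $\Omega(\lambda N_SN_A)$.

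If $V>\lambda/4$, consider any $k\ne1$ at the states $t_\ell$. Its average target entry exceeds its average non-target entry by at least $\gamma V\ge\lambda/8$. One of these averages has absolute value at least $\lambda/16$, so $\|\delta_k\|_p=\Omega(\lambda N_S)$. The cost is then $\Omega(n\lambda N_S)$.

**Upper bound.** The scheme of [1] gives agent $i$ zero on target actions and $-2\lambda\|\hat\delta_i\|_p$ elsewhere. It is feasible and WEF, and costs at most $2\lambda CN_SN_A$. Together with Lemma A.2, this proves the bound for $\Gamma$.

For a common discount factor, Lemma 4.1 shows that $u_{1,\lambda}$ has value $\lambda$ at every state and positive gaps. The numbers $\mathbf z\cdot W_\gamma(\hat\delta_i)$ lie in $[-\lambda C,\lambda C]$. We can therefore equalize them by adding $\theta_iu_{1,\lambda}$ to $\hat\delta_i$, with $0\le\theta_i\le2C$. The result is feasible and WEF, and costs at most $C+2n\lambda CN_S$. ∎

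### A.3 The Leading Constant

*Proof of Theorem 5.3.* **Lower bound.** All agents have horizon $\lambda$ and discount factor $\gamma=1-1/\lambda$. There are $d=\lfloor\min\{\lambda,m\}^{1/3}\rfloor$ actions. Let

$$L=\Big\lfloor\frac m{2d}\Big(1-\frac1d\Big)\Big\rfloor-1,\qquad L'=\lfloor m/d^2\rfloor.$$

We use the following $2+2L+L'\le m/d$ states, with $\mathbf z$ uniform on them.

- At two hubs $o^+,o^-$, the target action is a self-loop and the other actions stop.
- At $s_\ell^\pm$, for $\ell\in[L]$, the target action leads to $o^\pm$ and the other actions lead to $s_\ell^\mp$.
- At $L'$ exit states, the target action stops and the other actions lead to a uniformly random one of the $2L$ states $s_\ell^\pm$.

Agent 1 needs $(e_{o^+}-e_{o^-})/\sqrt2$, which has norm one. Its deficit at $s_\ell^+$ is $\gamma(1+\gamma)\lambda/\sqrt2$. In an EF scheme, Lemma 3.2 applied with $i=1$ and $i=2$ gives $G_\gamma(\delta_k)\ge b_1^+-\epsilon$ for every $k$.

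Let $V$ be the average of $W_\gamma(\delta_k)$ over the states $s_\ell^\pm$. Averaging the constraints at these states, and then at the exit states, gives

$$
\frac V\lambda+\frac{\|\delta_k\|_2}{\sqrt{2L(d-1)}}\ge\frac{\gamma(1+\gamma)\lambda}{2\sqrt2}-\epsilon,\qquad
\gamma V\le\epsilon+\frac{2\|\delta_k\|_2}{\sqrt{L'}}.
$$

We have $2L(d-1)=(1-o(1))m$ and $1/(\lambda\sqrt{L'})=o(1/\sqrt m)$. Eliminating $V$ yields $\|\delta_k\|_2\ge(1-o(1))\lambda\sqrt{m/2}$ for every $k$.

**Upper bound.** Let $v$ be an adjustment supported on target actions, and put $c_+=\|v^+\|_\infty$ and $c_-=\|v^-\|_\infty$. For any horizon at most $\lambda$, both $W_\alpha(v)(s)$ and $\alpha P(s,a)W_\alpha(v)$ lie in $[-\lambda c_-,\lambda c_+]$. Hence

$$\|G_\alpha(v)\|_\infty\le\lambda(c_++c_-)\le\sqrt2\,\lambda\|v\|_2. \tag{13}$$

Give every agent the adjustment

$$\delta^\star=\tfrac12\sum_j\hat\delta_j^\star,\qquad\delta(s,a)=-\sum_j|\hat\delta_j(s,a)|-\frac{\lambda C}{\sqrt2}\quad\text{for }a\ne\pi^\star(s).$$

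The target part of $\delta-\hat\delta_i$ is $\frac12(\sum_{j\ne i}\hat\delta_j^\star-\hat\delta_i^\star)$, which has norm at most $C/2$. By (13), it contributes at least $-\lambda C/\sqrt2$ to each gap. The non-target part contributes at least $\lambda C/\sqrt2$. Thus $\delta$ is feasible for all agents, and $\|\delta\|_2\le C+\lambda C\sqrt{m/2}$. ∎

## B PoF Bounds with Non-negativity

Throughout this appendix we work in the setting of Theorem 5.4.

**Lemma B.1.** $\mathrm{PoWEF}=\Omega(n\lambda N_S\kappa(J_{\rm W}))$ *and* $\mathrm{PoEF}=\Omega(n\lambda N_S\kappa(J_{\rm E}))$.

*Proof.* Use states $o,t_1,\dots,t_L$, where $L=|S|-1$. At $o$, the target action is a self-loop and the other actions lead to a uniformly random $t_\ell$. At $t_\ell$, the target action stops and the other actions lead to $o$. The initial distribution puts mass $\eta\in(0,1/2]$ on $o$ and spreads the rest uniformly over the states $t_\ell$.

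For a feasible, fair, non-negative scheme, let $x_i=\delta_i^\star(o)$, and let $y_i$ be the average of $\delta_i^\star(t_\ell)$. Then

$$\mathbf z\cdot W_{\gamma_i}(\delta_k)=\eta\lambda_ix_k+(1-\eta)y_k.$$

Let $J$ be $J_{\rm W}$ or $J_{\rm E}$, according to the fairness notion.

**Case 1: $J\ne\emptyset$.** Choose $j\in J$ attaining $\kappa=\kappa(J)$, and note that $j\ne1$. Let agent $j$ need $e_o$, and set $\eta=1/(\lambda L^{1/p})$. Feasibility and non-negativity give

$$y_1\ge\gamma\lambda x_1,\qquad\lambda_jx_j-\gamma_jy_j\ge\lambda_j. \tag{14}$$

We claim that $y_j\ge\gamma\lambda x_j-\epsilon$. If $\gamma_j=\gamma$, the notion is EF, and the claim follows from Lemma 3.2 and non-negativity. If $\gamma_j<\gamma$, the WEF inequalities between agents $1$ and $j$ give

$$\eta\lambda(x_1-x_j)\ge(1-\eta)(y_j-y_1)\ge\eta\lambda_j(x_1-x_j).$$

Thus $x_1\ge x_j$ and $y_j\ge y_1$, and the claim follows from (14).

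Substituting the claim into (14) gives $\lambda_j(1-r_j)x_j\ge\lambda_j-\epsilon\ge\lambda_j/2$. If $r_j\ge1$, this contradicts $x_j\ge0$, so no such scheme exists. Otherwise $x_j\ge\kappa/2$, and $y_j\ge\lambda\kappa/4-\epsilon\ge\lambda\kappa/8$. Since no agent $i$ envies $j$,

$$\frac{2\|\delta_i\|_p}{L^{1/p}}\ge\eta\lambda_ix_i+(1-\eta)y_i\ge(1-\eta)y_j\ge\frac{\lambda\kappa}{16}.$$

Summing over $i$ proves the bound.

**Case 2: $J=\emptyset$.** All discount factors are equal. Let agent 1 need $e_o$, and set $\eta=1/2$. Feasibility gives $x_1\ge1$ and $y_i\ge\gamma\lambda x_i$ for $i\ne1$. WEF gives $\lambda x_i+y_i\ge\lambda$. Hence $y_i\ge\lambda/3$ for every $i\ne1$, and the cost is $\Omega(n\lambda N_S)$. ∎

**Lemma B.2.** $\mathrm{PoWEF}\le13n\lambda N_S\kappa(J_{\rm W})$ *and* $\mathrm{PoSEF}\le13n\lambda N_S\kappa(J_{\rm E})$.

*Proof.* Let $J\in\{J_{\rm W},J_{\rm E}\}$ have $\kappa=\kappa(J)<\infty$, and let $K=[n]\setminus J$. All agents in $K$ use $\gamma$, so $r_j<1$ for every $j\in[n]$. We may assume that each $\hat\delta_i$ vanishes on non-target actions, since deleting such bonuses preserves feasibility.

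By Lemma 4.1, $u_{1,\gamma\lambda}$ has non-negative gaps for every agent, and $W_\gamma(u_{1,\gamma\lambda})\ge\lambda/2$. Also $0\le\mathbf z\cdot W_\gamma(\hat\delta_i)\le\lambda C$. We can thus choose $\theta_i\in[0,2C]$ so that $\mathbf z\cdot W_\gamma(\hat\delta_i+\theta_iu_{1,\gamma\lambda})$ is the same for all $i\in K$.

Let $H=\max_{j\in J}\lambda_j$, with $H=0$ if $J$ is empty. From $r_j\ge\gamma_j^2$ we get $H\le2\kappa$. Define

$$x=6C\kappa,\qquad y=\gamma\lambda x+2CH,\qquad\delta_i=\hat\delta_i+\theta_iu_{1,\gamma\lambda}+u_{x,y}\quad(i\in K).$$

Both $y-\gamma\lambda x=2CH$ and $\lambda x-\gamma y=(1+\gamma)x-2\gamma CH$ are non-negative. By Lemma 4.1, $\delta_i$ is feasible for agent $i\in K$.

For $j\in J$, we have $\gamma_jH\le\gamma_j\lambda=r_j\lambda_j/\gamma\le2\lambda_j$. Therefore

$$y-\gamma_j\lambda_jx\ge2C\lambda_j,\qquad\lambda_jx-\gamma_jy=\lambda_j(1-r_j)x-2C\gamma_jH\ge2C\lambda_j.$$

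Since $\|\hat\delta_i-\hat\delta_j\|_\infty\le C$, Lemma 4.1 and (1) give $G_{\gamma_j}(\delta_i-\hat\delta_j)\ge0$. Thus every $\delta_i$ with $i\in K$ is feasible for every $j\in J$.

Give each $j\in J$ a member of $\{\delta_i:i\in K\}$ that maximizes $\mathbf z\cdot W_{\gamma_j}$. The scheme is feasible, non-negative and WEF. For $J=J_{\rm E}$ we have $K=\{1\}$, so it is SEF. Each adjustment is supported on target actions and has entries at most $C+2\lambda C+6\lambda\kappa C+4\kappa C\le13\lambda\kappa C$. ∎

Theorem 5.4 follows from Lemmas B.1 and B.2.

## C PoF Bounds for Cumulative Payments

*Proof of Theorem 5.5.* Let $F=(1-\gamma+\gamma/\zeta)/(1-\gamma^2)$.

**Lower bounds.** Use two states $s,t$ with initial probabilities $\zeta$ and $1-\zeta$. At each state, the target action stops and the other action moves to the other state. Agent 1 needs $e_s$, so $b_1$ equals 1 at $s$ and the optimum without fairness is at most $\zeta$.

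Every feasible non-negative adjustment for agent 1 has value at least 1 at $s$, and so pays at least $\zeta$. WEF makes all payments equal, so $\mathrm{PoWEF}\ge n$.

Under EF, Lemma 3.2 shows that each $W=W_\gamma(\delta_k)$ satisfies

$$W(s)-\gamma W(t)\ge1-\epsilon,\qquad W(t)-\gamma W(s)\ge-\epsilon.$$

Hence $W(s)\ge1/(1-\gamma^2)-\lambda\epsilon$ and $W(t)\ge\gamma/(1-\gamma^2)-\lambda\epsilon$. Each agent is paid at least $\zeta F-\lambda\epsilon$. Letting $\epsilon\to0$ gives $\mathrm{PoEF}\ge nF$.

**Upper bounds.** Adding non-negative multiples of $u_{1,\lambda}$ to the $\hat\delta_i$ preserves feasibility and can raise all payments to the largest one. Thus $\mathrm{PoWEF}\le n$.

For SEF, let $\mathbf 1_s$ be the indicator vector of $s$, and define

$$\Phi_s=\frac{\gamma\mathbf 1+(1-\gamma)\mathbf 1_s}{1-\gamma^2}.$$

For every state $t$ and every non-negative row vector $\mu$ with sum at most one, we claim that

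$$\Phi_s(t)-\gamma\mu\Phi_s\ge(\mathbf 1_s(t)-\gamma\mu_s)^+. \tag{15}$$

Indeed, $\mu\Phi_s\le(\gamma+(1-\gamma)\mu_s)/(1-\gamma^2)$. The left side of (15) is therefore at least $1-\gamma\mu_s/(1+\gamma)$ if $t=s$, and at least zero otherwise.

Let $W_i=W_\gamma(\hat\delta_i)\ge0$, $U=\sum_iW_i$ and $W=\sum_sU(s)\Phi_s$. Multiplying (15) by $U(s)$ and summing over $s$ gives

$$W(t)-\gamma\mu W\ge\max\{0,\ W_i(t)-\gamma\mu W_i\}\qquad\text{for all }i. \tag{16}$$

Give every agent the adjustment $\delta$ with $\delta^\star=(I-\gamma P_\star)W$ and zero non-target entries. Its value is $W$. Taking $\mu=P(t,\pi^\star(t))$ in (16) shows that $\delta\ge0$. Taking $\mu=P(t,a)$ and using $\hat\delta_i(t,a)\ge0$ shows that $G_\gamma(\delta)\ge G_\gamma(\hat\delta_i)$, so the scheme is feasible. Each agent is paid

$$\mathbf z\cdot W=\sum_sU(s)\frac{\gamma+(1-\gamma)z_s}{1-\gamma^2}\le F\sum_sz_sU(s)=FC.$$

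Hence $\mathrm{PoEF}\le\mathrm{PoSEF}\le nF$. ∎
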